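# The limit of accuracy of robust regression for functional ergodic data when the scale parameter is unknown

Claude

*Autonomous unpublished manuscript*

*Limite de précision de la régression robuste pour des données fonctionnelles ergodiques lorsque le paramètre d'échelle est inconnu*

**Abstract.** We study the robust regression function, standardized by the conditional median absolute deviation, for stationary ergodic data with a non-atomic functional covariate. For Huber's score with cut-off $k\ne1$, no estimator is consistent for all processes that satisfy the hypotheses under which Attouch, Kaid and Louhab state asymptotic normality, even if the regression and the scale are both constant. Without their martingale hypothesis, but with a known modulus of continuity for the regression, we determine the smallest asymptotic error that an estimator can guarantee. For $k\ge1$ and responses in $[0,1]$ with conditional densities between $\varepsilon$ and $1/\varepsilon$, this error tends to $k/(4k+1)$ as $\varepsilon\to0$. With a known scale it is zero.

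**Résumé.** Nous étudions la régression robuste, normalisée par l'écart absolu médian conditionnel, pour des données stationnaires ergodiques à covariable fonctionnelle de loi diffuse. Pour le score de Huber de seuil $k\ne1$, aucun estimateur ne converge pour tous les processus vérifiant les hypothèses d'Attouch, Kaid et Louhab, même à régression et échelle constantes. Sans leur hypothèse de martingale, mais avec un module de continuité connu pour la régression, nous déterminons l'erreur asymptotique minimax. Pour $k\ge1$ et des densités conditionnelles sur $[0,1]$ comprises entre $\varepsilon$ et $1/\varepsilon$, elle tend vers $k/(4k+1)$ quand $\varepsilon\to0$. Elle est nulle si l'échelle est connue.

## 1. Introduction

Consider a stationary ergodic process $(X_i,Y_i)_{i\ge1}$ in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a complete separable metric space. Given a score $\psi$, the robust regression $\theta(x)$ at $x\in\mathcal F$ is the solution in $a$ of

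$$E\Big[\psi\Big(\frac{Y-a}{\sigma(x)}\Big)\,\Big|\,X=x\Big]=0,\tag{1.1}$$

where $\sigma(x)$ is the conditional median absolute deviation (MAD). We ask how accurately $\theta(x)$ can be estimated, by any method, when $\sigma$ is unknown and no mixing condition is imposed.

Location parameters of this type go back to Huber [8]. Their local estimation with an unknown scale was studied for independent data by Härdle and Tsybakov [7] and, for functional covariates, by Boente and Vahnovan [4]. For functional ergodic data, the martingale approach of Laïb and Louani [9] was applied to a fixed scale by Gheriballah et al. [5] and Benziadi et al. [3]. Attouch, Kaid and Louhab [2] combine an unknown scale with ergodicity. They state, without a printed proof, that the kernel estimator is asymptotically normal under six hypotheses, H1–H6.

Two results describe what ergodicity alone permits for the conditional mean. Nobel [11] proved that no regression estimator is consistent for all ergodic processes. Yakowitz et al. [15] proved that a known Lipschitz constant restores strong consistency, and Morvai et al. [10] obtained consistency from a known bound on the variation. For the mean, therefore, the obstacle disappears once the regularity of the target is known.

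For (1.1) it does not. We prove that the best guaranteed asymptotic error is exactly half the largest change that the functional can undergo when laws with the same value are mixed. We compute this quantity for Huber's score and bounded responses. We then show that the error remains positive under H1–H6, with $\theta$ and $\sigma$ constant. The theorem of [2] thus needs stronger hypotheses, whatever estimator is used.

Several ideas are borrowed. Misleading an estimator over longer and longer periods is the method of [1,10,11,12]. A rapidly varying nuisance function is made to imitate a mixture in the lower bounds of Wang et al. [14]. Convexity of level sets is Osband's condition in the theory of elicitability (see Gneiting [6]). Our construction must also preserve a prescribed covariate law, the small-ball condition for every bandwidth, and the martingale property of the scores.

Section 2 presents the functional and an optimal estimator. The results are stated and discussed in Section 3 and proved in Section 4.

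## 2. The robust regression functional and its estimation

Throughout, $\psi$ is continuous, odd, nondecreasing and positive on $(0,\infty)$. We write $[y]_c=\max(-c,\min(y,c))$, so that Huber's score is $\psi(y)=[y]_k$. A law is identified with its distribution function.

Let $F$ be a law whose support is a compact interval $I$. It has a unique median $m(F)$, and $|Y-m(F)|$ has a unique median $s(F)$. If $s(F)>0$, the equation

$$\int\psi\Big(\frac{y-a}{s(F)}\Big)\,dF(y)=0\tag{2.1}$$

has a unique root $a=T(F)$, because its left side is nonincreasing in $a$, strictly so on $I$, and changes sign on $I$. Let $\mathcal D(I,\varepsilon)$ be the set of laws on $I$ with a density between $\varepsilon$ and $1/\varepsilon$. This set is convex and weakly compact. By uniqueness, $m$, $s$ and $T$ are continuous on it.

More generally, let $\mathcal D$ be any nonempty, convex, weakly compact set of laws on $\mathbb R$, and let $T:\mathcal D\to\mathbb R$ be continuous. Put

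$$w=\sup\Big\{\Big|T\Big(\sum_j\alpha_jF_j\Big)-t\Big|:\ t\in\mathbb R,\ F_j\in\mathcal D,\ T(F_j)=t\text{ for all }j\Big\},\tag{2.2}$$

where the sums are finite convex combinations. Thus $w=0$ exactly when the level sets of $T$ are convex.

We now define the estimator. With $\|\cdot\|$ the bounded-Lipschitz norm, set

$$\ell(G,t)=\min_{F\in\mathcal D}\{\|G-F\|+|T(F)-t|\}$$

for any law $G$. This function is 1-Lipschitz in each argument. Let $w(\delta)$ be the supremum of $|t-t'|$ over the pairs for which some finite convex combination of laws satisfies

$$\sum_j\alpha_j\ell(G_j,t)+\ell\Big(\sum_j\alpha_jG_j,t'\Big)\le2\delta.\tag{2.3}$$

Clearly $w\le w(\delta)<\infty$.

Fix $x\in\mathcal F$ and a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. Let $B(r)$ be the open ball with centre $x$ and radius $r$, and put $\delta_l=\omega(1/l)+1/l$. Take nested finite partitions $\mathcal A_q$ of $\mathcal F$ that generate the Borel sets. Let $N(A)$ count the $i\le n$ with $X_i\in A$, and let $\widehat F_A$ be the empirical law of the corresponding responses. Define

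$$L_n(l,q,t)=\sum_{A\in\mathcal A_q}\frac{N(A\cap B(1/l))}{N(B(1/l))}\,\ell\big(\widehat F_{A\cap B(1/l)},t\big).$$

Empty cells are omitted, and $L_n=\infty$ if the ball contains no observation. A pair $(t,m)$, with $t$ rational and $1\le m\le n$, is *accepted* if there is $q\le n$ such that $L_n(l,q,t)\le\delta_l$ for all $l\le m$. The estimator is

$$\theta_n^*=\sup\{t-w(\delta_m)+w/2:\ (t,m)\text{ accepted}\},\tag{2.4}$$

with $\theta_n^*=0$ if no pair is accepted.

## 3. Main results

Let $\mathcal H_i$ be the $\sigma$-field generated by the first $i$ pairs, and $\mathcal G_i$ the one generated by $\mathcal H_i$ and $X_{i+1}$. Put

$$\phi(r)=P(X_1\in B(r)),\qquad \phi_i(r)=P(X_i\in B(r)\mid\mathcal H_{i-1}).$$

Fix any non-atomic law $\mu$ on $\mathcal F$ whose support contains $x$. An *estimator* is any sequence $\widehat\theta_n$ of Borel functions of the first $n$ pairs. It may depend on $\mu$, $\mathcal D$, $T$ and $\omega$. We use the following assumptions.

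**A1.** The process is stationary and ergodic, and $\phi(r)>0$ for all $r>0$. There is a version $F_u\in\mathcal D$ of the law of $Y_1$ given $X_1=u$ such that $\theta(u)=T(F_u)$ satisfies $|\theta(u)-\theta(x)|\le\omega(d(u,x))$ for all $u$.

**A2.** The law of $X_1$ is $\mu$, the function $\theta$ is constant, and $u\mapsto F_u$ is continuous at $x$ and at $\mu$-almost every point.

**A3.** For all $i$ and $r>0$, $\phi_i(r)>0$ almost surely. For every sequence $h_n>0$ with $n\phi(h_n)\to\infty$,

$$\frac1{n\phi(h_n)}\sum_{i=1}^n\phi_i(h_n)\xrightarrow{P}1.$$

**A4.** For $j=1,2$ and all $(a,s)$ in a neighbourhood of $(\theta(x),\sigma(x))$, the variable $E[\psi^j((Y_i-a)/s)\mid\mathcal G_{i-1}]$ is non-random.

**Some comments on the hypotheses.** The upper bound uses only A1. The other assumptions restrict the processes allowed in the lower bounds, and so strengthen those bounds. Assumption A3 gives H1 of [2], both at fixed radii and along every bandwidth sequence with $n\phi(h_n)\to\infty$. Assumption A4 gives H3, for the score as well as its square. It also makes the conditional moments in H2 independent of the covariate, so that the leading bias term of [2] vanishes. Hypothesis H4 holds for all our scores, while H5 and H6 concern only the kernel and $\mu$.

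We use the MAD, as in [4], which [2] sets out to extend. The formula printed in [2] uses the conditional median of $Y$ itself as the scale. Remark 4.3 covers that reading.

**Theorem 3.1.** *Let $\mathcal D$ be convex and weakly compact, and let $T$ be continuous on $\mathcal D$.*

*(i) For every process satisfying A1,*

$$\limsup_{n\to\infty}|\theta_n^*-\theta(x)|\le w/2\quad\text{almost surely}.$$

*(ii) If $0<c<w/2$, then for every estimator there is a process satisfying A1–A3 such that*

$$\limsup_{n\to\infty}P\big(|\widehat\theta_n-\theta(x)|\ge c\big)\ge\tfrac12.\tag{3.1}$$

**Theorem 3.2.** *Let $T$ be given by (2.1) with Huber's score, $k\ge1$, and let $\mathcal D=\mathcal D([0,1],\varepsilon)$. Then*

$$\frac w2\le\frac{k}{4k+1}\quad\text{for all }\varepsilon\in(0,1],\qquad\lim_{\varepsilon\to0}\frac w2=\frac{k}{4k+1}.$$

**Theorem 3.3.** *Let $T$ be given by (2.1), and assume that $\psi$ is not of the form $Cy^p$ on $(0,\infty)$. There are a class $\mathcal D=\mathcal D(I,\varepsilon)$ and numbers $\theta_1\ne0$ and $\sigma_1>1$, depending only on $\psi$, with the following properties.*

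*(i) For every estimator, (3.1) holds with $c=|\theta_1|/2$ for some process satisfying A1–A3. For this process, $u\mapsto F_u$ is continuous everywhere, and $(\theta(u),\sigma(u))$ is constant, equal to $(0,1)$ or to $(\theta_1,\sigma_1)$.*

*(ii) Suppose that $\psi$ agrees with a polynomial near $0$ and with a polynomial near $1$, as Huber's score does for $k\ne1$. Then the process can be chosen to satisfy also A4 and hypotheses H1–H4 of [2].*

**Some comments on the main results.** If the scale is a known constant, the estimating equation is linear in $F$ and $w=0$. Then (2.4) is strongly consistent under A1 alone, which is the analogue of [15] for robust functional regression. The same holds for power scores, whose root does not depend on the scale. By Theorem 3.3, these are the only scores that allow consistent estimation under A1 on every $\mathcal D(I,\varepsilon)$ when the scale is unknown. In particular, every bounded score of Section 2 is excluded.

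The process in (3.1) does not depend on $n$, so it is consistency itself that fails, and not merely its uniformity. No such barrier exists for independent pairs, since continuity of $u\mapsto F_u$ at $x$ then makes the local empirical law converge to $F_x$.

The usual tuning of Huber's score is $k=1.345/0.6745\approx1.99$ in MAD units. The limit in Theorem 3.2 is then about 22% of the range of the response. The laws that approach it are strongly bimodal, and narrower classes $\mathcal D$ may have a smaller $w$.

Theorem 3.1 of [2] implies consistency, so Theorem 3.3(ii) contradicts it for any $\mu$ and kernel satisfying H5 and H6. Under A4 we prove that the error is positive, but we do not determine its exact value. Some restriction on $\psi$ is needed in that statement. For $\psi=\arctan$, the map $a\mapsto\int\psi((y-a)/s)\,dF(y)$ is analytic and determines $F$. In that case A4 forces $Y_i$ to be independent of $\mathcal G_{i-1}$, and $\theta$ can be estimated from the responses alone.

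## 4. Proofs

### 4.1. Proof of Theorem 3.1(i)

We first show that $w(\delta)\to w$ as $\delta\to0$. Take pairs $(t_\nu,t'_\nu)$ satisfying (2.3) with $\delta=\eta_\nu\to0$. Replace each $G_j$ by a law of $\mathcal D$ attaining $\ell(G_j,t_\nu)$. This gives a probability $\pi_\nu$ on $\mathcal D$, with barycentre $H_\nu\in\mathcal D$, such that

$$\int|T-t_\nu|\,d\pi_\nu\le2\eta_\nu,\qquad \ell(H_\nu,t'_\nu)\le2\eta_\nu.$$

By compactness, any subsequence has a further subsequence along which $(\pi_\nu,t_\nu,t'_\nu)$ converges to some $(\pi,t,t')$. The measure $\pi$ is carried by the compact set $\{T=t\}$, and its barycentre $H$ satisfies $T(H)=t'$. Approximating $\pi$ by finitely supported measures on that set gives $|t-t'|\le w$. This proves the claim.

Put $e_m=w(\delta_m)-w/2$, so that $e_m\ge w/2$ and $e_m\to w/2$. Let $(t,m)$ and $(t',m')$ be accepted through the partitions $\mathcal A_q$ and $\mathcal A_{q'}$, with $m\le m'$. Then

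$$L_n(m,q,t)+L_n(m,q',t')\le2\delta_m.$$

One partition refines the other. The left side is thus a weighted average, over the coarser cells, of expressions of the form (2.3), possibly with $t$ and $t'$ exchanged. One of them is at most $2\delta_m$, so $|t-t'|\le w(\delta_m)\le e_m+e_{m'}$. It follows from (2.4) that

$$|\theta_n^*-t|\le e_m\quad\text{for every accepted pair }(t,m).\tag{4.1}$$

Fix $m$ and a rational $t$ with $|t-\theta(x)|<1/m$. By the ergodic theorem, $L_n(l,q,t)$ converges almost surely to its population version $L(l,q,t)$. By martingale convergence, for almost every $u\in B(1/l)$, the law of $Y_1$ given that $X_1$ lies in $B(1/l)$ and in the cell of $\mathcal A_q$ containing $u$ tends weakly to $F_u$. Hence, for $l\le m$,

$$\lim_{q\to\infty}L(l,q,t)=E[\ell(F_{X_1},t)\mid X_1\in B(1/l)]\le\omega(1/l)+|t-\theta(x)|<\delta_l.$$

So $(t,m)$ is almost surely accepted for all large $n$. By (4.1), $\limsup_n|\theta_n^*-\theta(x)|\le e_m+1/m$. Let $m\to\infty$. ∎

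### 4.2. Proof of Theorem 3.1(ii)

The response will be drawn according to a hidden label. This label is added to infinitely many coordinates of the covariate, each of which has a slowly changing offset. If one offset is frozen, the covariate determines the label. If none is frozen, the two are independent.

**Coordinates.** Let $\mathbb T=\mathbb R/\mathbb Z$, and give $\mathbb T$ and $\mathbb T^{\mathbb N}$ their uniform laws. Take a dense sequence $(u_j)$ in $\mathcal F$ and independent uniform coefficients $c_j\in[0,1]$, and put

$$f(u)=\sum_jc_j2^{-j}\min(1,d(u,u_j)).$$

For $u\ne u'$ we have $f(u)\ne f(u')$ almost surely. By Fubini's theorem, some realization of $f$ has a non-atomic law under $\mu$. Composing it with its distribution function gives a continuous $f_0$ that is uniform on $[0,1]$.

Hilbert's curve $(H_1,H_2):[0,1]\to[0,1]^2$ is continuous and preserves Lebesgue measure. The maps $\gamma_j=H_1\circ H_2^{\circ(j-1)}\circ f_0$, taken modulo 1, are therefore continuous, independent and uniform under $\mu$. This use of a space-filling curve is due to Steinhaus [13].

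Let $\rho(r)\le1$ be the length of the smallest closed arc centred at $\gamma_1(x)$ that contains $\gamma_1(B(r))$. By continuity, we can choose $r_J\downarrow0$ with $\rho(r_J)\le2^{-J}$. The indicators of the nested sets $B(r)$ form a totally bounded subset of $L^1(\mu)$. Martingale convergence is thus uniform over them, and there are $1=l_1<l_2<\cdots$ such that

$$\sup_{r>0}\big\|E_\mu[1_{B(r)}\mid\gamma_j,\,j\ge1]-E_\mu[1_{B(r)}\mid\gamma_j,\,j<l_{J+1}]\big\|_1\le\mu(B(r_{J+1}))/J.$$

Set $g_j=\gamma_{l_j}$ and $g=(g_j)_{j\ge1}$. Let $\mu_\xi$ be the conditional law of $\mu$ given $g=\xi$. Put $a_r(\xi)=\mu_\xi(B(r))$, and let $a_{r,J}$ be its average over the coordinates $j>J$. Conditioning the last difference on $g$ and using independence gives

$$\|a_r-a_{r,J}\|_1\le\mu(B(r))/J\qquad(r\ge r_{J+1}).\tag{4.2}$$

**Processes.** Call $p=(p_j)_{j\ge1}$ *admissible* if

$$0\le p_j\le2^{-j},\qquad\max(p_{j'},p_j)\ge2^{-j}\quad\text{for all }j'<j.$$

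At most one $p_j$ is then zero. Let $(R_i)_{i\ge1}$ be the following Markov chain on $\mathbb T^{\mathbb N}$. The state $R_1$ is uniform. At each step, independently for each $j$, coordinate $j$ is replaced by a new uniform value with probability $p_j$ and is otherwise kept. Let $K$ be the transition operator.

Fix a measurable family of laws $(G_v)_{v\in\mathbb T}$, and put $\bar G=\int G_v\,dv$. Let the labels $V_i$ be independent and uniform on $\mathbb T$, and independent of $R$. Given $R$ and the labels, draw all the variables

$$X_i\sim\mu_{R_i+V_i},\qquad Y_i\sim G_{V_i}$$

independently, where $V_i$ is added to every coordinate. Denote the resulting law by $P_p$. If $p_m=0$, let $P_{p,z}$ be the law obtained by fixing coordinate $m$ of $R$ at $z$, so that $P_p=\int P_{p,z}\,dz$.

**Lemma 4.1.** *Let $p$ be admissible. Under $P_p$ if all $p_j>0$, and under each $P_{p,z}$ if $p_m=0$, the process is stationary and ergodic, $X_1$ has law $\mu$, and A3 holds. In the first case $F_u=\bar G$. In the second, $F_u=G_{g_m(u)-z}$.*

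*Proof.* In both cases $R_i+V_i$ is uniform, so $X_i$ has law $\mu$ and $g(X_i)=R_i+V_i$ almost surely. In the first case $R_i+V_i$ is independent of $V_i$. In the second, $V_i=g_m(X_i)-z$. This gives the conditional laws.

The character of $\mathbb T^{\mathbb N}$ with frequency $(\nu_j)$ is an eigenfunction of $K$ with eigenvalue

$$\prod_{j:\,\nu_j\ne0}(1-p_j).\tag{4.3}$$

Hence the coordinates with $p_j>0$ form a stationary ergodic chain. The observations are a factor of the product of this chain with an i.i.d. sequence, and so are stationary and ergodic.

To prove A3, put $b_r(\xi)=\int a_r(\xi+v)\,dv$, and define $b_{r,J}$ from $a_{r,J}$ in the same way. Then $P(X_i\in B(r)\mid R)=b_r(R_i)$. The functions $b_r$, $b_{r,J}$ and $Kb_r$ are invariant under $\xi\mapsto\xi+v$. Under $P_{p,z}$, the law of $(R_i-z)_i$ does not depend on $z$. In calculations with these functions we may therefore take $R_1$ uniform.

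We have $\phi_1(r)=\phi(r)>0$, and $\phi_i(r)=E[Kb_r(R_{i-1})\mid\mathcal H_{i-1}]$ for $i\ge2$. Take $m=1$ if no $p_j$ vanishes. For $J\ge m$, there is a probability $\kappa_J>0$ that exactly the coordinates $j\le J$, $j\ne m$, are replaced in one step. Thus

$$Kb_r\ge\kappa_JE[b_r\mid\xi_m,(\xi_j)_{j>J}].$$

As $J\to\infty$, this conditional expectation tends in $L^2$ to $E[b_r\mid\xi_m]$, which equals $\phi(r)$ by invariance. Hence $Kb_r>0$ almost everywhere, and $\phi_i(r)>0$ almost surely.

Next, $0\le a_{r,J}\le1$, and $a_{r,J}$ vanishes almost everywhere when $\xi_1$ is outside an arc of length $\rho(r)$. So $b_{r,J}\le\rho(r)$ almost everywhere. Since $b_{r,J}$ has mean $\phi(r)$, its variance is at most $\rho(r)\phi(r)$.

By invariance, the frequencies of $b_{r,J}$ satisfy $\sum_j\nu_j=0$. Each nonzero frequency thus involves at least two indices, all of them at most $J$. By admissibility, its eigenvalue (4.3) is at most $1-2^{-J}$. Consequently

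$$\operatorname{Var}\sum_{i\le n}b_{r,J}(R_i)\le2^{J+1}n\rho(r)\phi(r).$$

Both $N(B(r))-\sum_{i\le n}\phi_i(r)$ and $N(B(r))-\sum_{i\le n}b_r(R_i)$ are sums of orthogonal terms, with second moment at most $n\phi(r)$. Together with (4.2), this yields, for $r\ge r_{J+1}$,

$$E\Big|\frac{\sum_{i\le n}\phi_i(r)}{n\phi(r)}-1\Big|\le\frac1J+\frac{2+(2^{J+1}\rho(r))^{1/2}}{(n\phi(r))^{1/2}}.$$

Fix $J_0$, put $r=h_n$, and take the least $J\ge J_0$ with $h_n\ge r_{J+1}$. Either $J=J_0$ or $h_n<r_J$, so $2^J\rho(h_n)\le2^{J_0}$. The upper limit of the right side is therefore at most $1/J_0$, and $J_0$ is arbitrary. ∎

**Lemma 4.2.** *Let $t\ne t'$ and $c=|t-t'|/2$. For every estimator, at least one of the following holds.*

*(a) For some admissible $p$ with a zero, and all $z$ in a set of positive measure, $\limsup_nP_{p,z}(|\widehat\theta_n-t|\ge c)\ge1/2$.*

*(b) For some admissible $p$ without a zero, $\limsup_nP_p(|\widehat\theta_n-t'|\ge c)\ge1/2$.*

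*Proof.* Suppose that (a) fails, and let $p$ be admissible with a zero. Fatou's lemma gives $\limsup_nP_p(|\widehat\theta_n-t|\ge c)<1/2$. By the triangle inequality,

$$P_p(|\widehat\theta_n-t'|\ge c)\ge\tfrac12\quad\text{for all large }n.\tag{4.4}$$

Under two sequences $p$ and $p'$, the laws of the first $n$ pairs are at total variation distance at most $n\sum_j|p_j-p'_j|$. Indeed, the two constructions can be coupled so that they agree until a replacement occurs in only one of them.

We define $m_l$, $n_l$ and $\eta_l$ by induction, starting from $m_1=1$. Let $p^{(l)}$ have entry $\eta_q$ at $m_q$ for $q<l$, entry $0$ at $m_l$, and entry $2^{-j}$ at every other $j$. Choose $n_l\ge l$ for which (4.4) holds with $p=p^{(l)}$. Then choose

$$\eta_l=\min\{2^{-m_l},(ln_l)^{-1}\},\qquad m_{l+1}>m_l\ \text{ with }\ 2^{-m_{l+1}}\le\eta_l.$$

The last inequality makes every $p^{(l)}$ admissible. It does the same for the coordinatewise limit $p$, which has no zero. Moreover,

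$$n_l\sum_j|p_j-p^{(l)}_j|\le n_l\Big(\eta_l+\sum_{j\ge m_{l+1}}2^{-j}\Big)\le\frac3l.$$

Thus $P_p(|\widehat\theta_{n_l}-t'|\ge c)\ge1/2-3/l$, which proves (b). ∎

We can now prove Theorem 3.1(ii). By (2.2), there are $F_j\in\mathcal D$ with $T(F_j)=t$ such that $t'=T(\sum_j\alpha_jF_j)$ satisfies $|t-t'|\ge2c$. Divide $\mathbb T$ into arcs of lengths $\alpha_j$, and put $G_v=F_j$ on the $j$th arc. By Lemma 4.1, $\theta\equiv t$ in case (a) of Lemma 4.2, and $\theta\equiv t'$ in case (b). In case (a), choose $z$ so that $g_m(x)-z$ is not an endpoint of an arc. Then $F_u$ is constant near $x$ and near $\mu$-almost every point. In both cases A1–A3 and (3.1) hold. ∎

### 4.3. Proof of Theorem 3.2

Put $D_k=2k/(4k+1)$. Equation (2.1) reads $\int[y-a]_{ks(F)}\,dF(y)=0$.

**Upper bound.** We use the following fact. If $F\in\mathcal D$ gives mass at least $1/2$ to an interval of length $L$, then its median lies in the closure of that interval, and hence $s(F)\le L$.

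Let $G=\sum_j\alpha_jF_j$, with $T(F_j)=t$ and $T(G)=t'$. By reflection, we may suppose $D=t'-t>0$. Since $D_k>1/3$, we may also suppose $D\ge1/3$. Put $e=1-t'$ and $c'=ks(G)$.

For any $c>0$, the function $[y-t]_c$ is at least $-(t\wedge c)$ on $[0,2t]$, and at least $t\wedge c$ beyond $2t$. So each $F_j$, and hence $G$, gives mass at least $1/2$ to $[0,2t]$. Therefore

$$c'\le2kt.\tag{4.5}$$

Some component $F=F_j$ satisfies $\int[y-t']_{c'}\,dF\ge0$. It must give mass at least $1/2$ to $[t'-c',1]$. Hence $c=ks(F)$ satisfies

$$c\le k(e+c').\tag{4.6}$$

We claim that

$$(D\wedge c')(D\wedge c)<(e\wedge c')(t\wedge c).\tag{4.7}$$

Suppose not, and put $\lambda=(D\wedge c')/(t\wedge c)$. Then

$$[y-t']_{c'}\le-(D\wedge c')\le\lambda[y-t]_c\qquad(0\le y\le t),$$

$$[y-t']_{c'}\le e\wedge c'\le\lambda(D\wedge c)\le\lambda[y-t]_c\qquad(t'\le y\le1).$$

On $(t,t')$ we have $[y-t']_{c'}<0<\lambda[y-t]_c$. Integration gives $\int[y-t']_{c'}\,dF<0$, contrary to the choice of $F$.

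By (4.7), either $D<e\wedge c'$ or $D<t\wedge c$. In the first case $t=1-D-e<1-2D$, and (4.5) gives

$$D<c'<2k(1-2D).$$

In the second case $e<1-2D\le D$. Since $t>D\ge(1-D)/2$, inequality (4.7) gives

$$(D\wedge c')D<et=(1-D-t)t\le(1-2D)D.$$

Thus $c'<1-2D$, and (4.6) gives $D<c<2k(1-2D)$. In both cases $D<D_k$, so $w\le D_k$.

**Lower bound.** Extend $T$ to all laws with support $[0,1]$ by putting $T=m$ when $s=0$. The extension is weakly continuous on these laws. This follows from uniqueness of $m$, $s$ and the root, together with $|T-m|\le ks$.

Let $t=1/(4k+1)$, so that $4t<1$ and $2kt=(1-t)/2=D_k$. Let $\Lambda$ be the uniform law on $[0,1]$ and $\boldsymbol\delta_y$ the point mass at $y$. For small $\eta>0$, put

$$F=(\tfrac12-\eta)(\boldsymbol\delta_0+\boldsymbol\delta_{2t})+\eta(\boldsymbol\delta_1+\Lambda).$$

The sets $[0,2t)$ and $(0,4t)$ have masses $\frac12-\eta(1-2t)$ and $\frac12-\eta(1-4t)$, while $[0,2t]$ has mass above $\frac12$. Hence $m(F)=s(F)=2t$. As $\eta\to0$, the value $t_\eta=T(F)$ tends to the unique root of $[-a]_{D_k}+[2t-a]_{D_k}=0$, which is $t$. Now put

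$$F'=\tfrac12\boldsymbol\delta_{t_\eta}+(\tfrac12-\eta^3)\boldsymbol\delta_1+\eta^3\Lambda,\qquad G=(1-\eta)F'+\eta F.$$

We have $s(F')=0$ and $T(F')=t_\eta$. Under $G$, the sets $[0,2t)$ and $(0,4t)$ have masses

$$\tfrac12-\eta^2(1-2t)+O(\eta^3),\qquad\tfrac12-\eta^2(1-4t)+O(\eta^3),$$

and $[0,2t]$ has mass at least $\frac12+\frac\eta2-2\eta^2$. Hence $m(G)=s(G)=2t$ for small $\eta$. It follows that $T(G)$ tends to the unique root of $[t-a]_{D_k}+[1-a]_{D_k}=0$, which is $t+D_k$. So $T(G)-t_\eta\to D_k$.

It remains to remove the atoms, with $\eta$ fixed. Move the first atom of $F'$ to a variable point $z$. In both $F$ and $F'$, replace each $\boldsymbol\delta_y$ by the uniform law on $[(1-\zeta)y,(1-\zeta)y+\zeta]$. Call the resulting laws $F_\zeta$ and $F'_{z,\zeta}$.

The value $T(F'_{z,\zeta})$ is continuous in $(z,\zeta)$ and equals $z$ at $\zeta=0$. By the intermediate value theorem, there are $z(\zeta)\to t_\eta$ such that $T(F'_{z(\zeta),\zeta})=T(F_\zeta)$ for small $\zeta>0$. These two laws belong to $\mathcal D([0,1],\varepsilon)$ for all small $\varepsilon$, and their mixture tends to $G$ as $\zeta\to0$. Therefore $\liminf_{\varepsilon\to0}w\ge T(G)-t_\eta$. Let $\eta\to0$. ∎

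### 4.4. Proof of Theorem 3.3

We construct a path of laws along which the median moves while $T$ and $s$ stay fixed.

**Step 1: local perturbations.** Choose smooth functions $\Delta_0$, supported in $(-\frac14,\frac14)$, and $\Delta_1,\Delta_2$, supported in $(\frac34,\frac54)$, such that

$$\Delta_0=1\text{ near }0,\qquad\Delta_1=1\ \text{ and }\ \Delta_2(y)=y-1\text{ near }1,\qquad\int\psi\,d\Delta_l=0\quad(l=0,1,2).$$

The last condition means $\int\Delta_l\,d\psi=0$. It is automatic if $d\psi$ vanishes on the relevant interval. Otherwise, since $d\psi$ has no atoms, it can be arranged by adding a bump supported away from the centre.

In case (ii), let $M\ge1$ bound the degrees of the two polynomials. We place the supports inside open intervals on which $\psi$ is polynomial, and require $\int y^q\Delta_l(y)\,dy=0$ for $0\le q<2M$. These finitely many conditions can again be met by corrections away from the centres. Integration by parts then gives an open neighbourhood $\mathcal N$ of $(0,1)$ such that

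$$\int\psi^j\Big(\frac{y-a}s\Big)\,d\Delta_l(y)=0\qquad\big((a,s)\in\mathcal N,\ j=1,2,\ l=0,1,2\big).\tag{4.8}$$

**Step 2: sensitivity to the scale.** We claim that there are arbitrarily small $\delta>0$ for which $\psi(\cdot/(1+\delta^2))$ is not a linear combination of $1$ and $\psi$ on $(\delta,\infty)$.

Suppose not. Given $S>1$ and a large integer $N$, define $\delta$ by $(1+\delta^2)^N=S$. Iterating the linear relation gives $\psi(y/S)=\alpha+\kappa\psi(y)$ for $y>S\delta$. Since $\psi$ is not constant on $(0,\infty)$, the coefficients do not depend on $N$ once $N$ is large. The relation thus holds for all $y>0$, and letting $y\to0$ gives $\alpha=0$. Hence

$$\psi(y/S)\psi(1)=\psi(1/S)\psi(y)\qquad(y>0,\ S>1).$$

The positive continuous solutions of this Cauchy equation are powers, which we have excluded. This proves the claim.

Fix such a $\delta<1/4$ and put $\sigma_1=1+\delta^2$. We take $\delta$ so small that the local identities of Step 1 hold within distance $\delta$ of the centres, and that $\delta\sum_l\|\Delta_l'\|_\infty\le1/16$. In case (ii) we also require $(0,\sigma_1)\in\mathcal N$. By the claim, there is a smooth $\chi$ with compact support in $(\delta,\infty)$ such that

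$$\int\chi=\int\psi\chi=0,\qquad\int\psi(y/\sigma_1)\chi(y)\,dy\ne0.$$

The function $Q(y)=\int_0^{|y|}\chi$ is even, smooth, compactly supported and zero on $[-\delta,\delta]$.

**Step 3: the path.** Let $I\supset[-2,2]$ be a symmetric compact interval containing the support of $Q$. Let $U$ be the law with density $1/4$ on $[-\frac32,\frac32]$ and constant density on the rest of $I$. For $|\tau|\le\delta$, put

$$F^\tau=U+\eta Q-\frac\tau4\Delta_0+\tau\Delta_2-\big\{\tau^2+\eta[Q(1+\tau)-Q(1-\tau)]\big\}\Delta_1.$$

For all sufficiently small $\eta\ge0$, these are distribution functions in one class $\mathcal D(I,\varepsilon)$. Direct substitution gives

$$F^\tau(\tau)=\tfrac12,\qquad F^\tau(\tau+1)-F^\tau(\tau-1)=\tfrac12,\qquad\int\psi\,dF^\tau=0.$$

Thus $m(F^\tau)=\tau$, $s(F^\tau)=1$ and $T(F^\tau)=0$.

Take $G_v=F^{\delta\cos2\pi v}$, which is continuous in $v\in\mathbb T$. The terms that are odd in $\tau$ average to zero, so

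$$\bar G=U+\eta Q-\tfrac12\delta^2\Delta_1.$$

We have $\bar G(0)=\frac12$ and $\bar G(\sigma_1)-\bar G(-\sigma_1)=(\sigma_1-\delta^2)/2=\frac12$. Hence $s(\bar G)=\sigma_1$. Moreover,

$$\int\psi(y/\sigma_1)\,d\bar G(y)=2\eta\int\psi(y/\sigma_1)\chi(y)\,dy-\frac{\delta^2}2\int\psi(y/\sigma_1)\,d\Delta_1(y)$$

vanishes for only one value of $\eta$. Choosing any other small $\eta>0$, we get $\theta_1=T(\bar G)\ne0$. Lemmas 4.1 and 4.2, with $t=0$ and $t'=\theta_1$, prove (i).

**Step 4: the hypotheses of [2].** In case (ii), identity (4.8) gives $T(\bar G)=0$ at $\eta=0$. By continuity, $(\theta_1,\sigma_1)\in\mathcal N$ for small $\eta$.

By (4.8) again, $\int\psi^j((y-a)/s)\,dG_v(y)$ does not depend on $v$ for $(a,s)\in\mathcal N$ and $j=1,2$. Given $V_i$ and $\mathcal G_{i-1}$, the response $Y_i$ has law $G_{V_i}$. This proves A4, and with it H2(ii), H2(iii) and H3.

Finally, $F_x$ has a piecewise continuous density $f_x\ge\varepsilon$ on $I$. Therefore

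$$\frac{\partial}{\partial a}\int\psi\Big(\frac{y-a}s\Big)\,dF_x(y)=-\int f_x(a+sz)\,d\psi(z)$$

is continuous in $a$ and negative at $\theta(x)$. This gives H2(i) and the non-degeneracy required in [2]. Hypothesis H1 follows from A3, and H4 holds by assumption. ∎

**Remark 4.3 (the median used as a scale).** Suppose that $s(F)$ is replaced by $m(F)$ in (2.1), as in the formula printed in [2]. Then H1–H4 still admit no consistent estimator, for Huber's score with any $k>0$.

Let $U$ be uniform on $[1-L,1+L]$, where $L=2k+2$. Let $\Delta$ be smooth, supported in $(-k/2,k/2)$ and equal to 1 near 0, with $\int\Delta=\int y\Delta(y)\,dy=0$. For small $\delta>0$, take a smooth odd $S$ supported in $\{z:||z|-k|<k\delta\}$, with $S(k)\ne0$. For small $\eta>0$, put

$$F(y)=U(y)+\eta S'(y-1),\qquad F_\pm(y)=F(y)\mp\frac{\delta}{2L}\Delta(y-1).$$

The medians of $F$ and $F_\pm$ are $1$ and $1\pm\delta$. As in (4.8), the three laws give the same first two moments to $\psi((Y-a)/s)$ for $(a,s)$ in a neighbourhood of $(1,1)$ that depends only on $\Delta$ and $k$. At $a=1$, the first moment is $-2\eta S(ks)/s$. The robust location is thus 1 for $F_+$ and $F_-$, whereas for their average $F$ it is close to 1 but different from 1.

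Apply Lemmas 4.1 and 4.2 with $G_v=F_\pm$ on two half-circles, choosing $z$ as at the end of Section 4.2. For the resulting process, $\theta$ is constant, $\sigma$ is constant near $x$, and H1–H4 hold as in Step 4.

## References

[1] T.M. Adams, A.B. Nobel, On density estimation from ergodic processes, Ann. Probab. 26 (1998) 794–804.

[2] M.K. Attouch, Z. Kaid, H. Louhab, Asymptotic normality of a robust kernel estimator of the regression function for functional ergodic data: case of an unknown scale parameter, C. R. Acad. Sci. Paris, Ser. I 357 (2019) 478–481.

[3] F. Benziadi, A. Gheriballah, A. Laksaci, Asymptotic normality of kernel estimator of ψ-regression functional ergodic data, New Trends Math. Sci. 1 (2016) 268–282.

[4] G. Boente, A. Vahnovan, Strong convergence of robust equivariant nonparametric functional regression estimators, Stat. Probab. Lett. 100 (2015) 1–11.

[5] A. Gheriballah, A. Laksaci, S. Sekkal, Nonparametric M-regression for functional ergodic data, Stat. Probab. Lett. 83 (2013) 902–908.

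[6] T. Gneiting, Making and evaluating point forecasts, J. Am. Stat. Assoc. 106 (2011) 746–762.

[7] W. Härdle, A.B. Tsybakov, Robust nonparametric regression with simultaneous scale curve estimation, Ann. Stat. 16 (1988) 120–135.

[8] P.J. Huber, Robust estimation of a location parameter, Ann. Math. Stat. 35 (1964) 73–101.

[9] N. Laïb, D. Louani, Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties, J. Multivar. Anal. 101 (2010) 2266–2281.

[10] G. Morvai, S.R. Kulkarni, A.B. Nobel, Regression estimation from an individual stable sequence, Statistics 33 (1999) 99–118.

[11] A.B. Nobel, Limits to classification and regression estimation from ergodic processes, Ann. Stat. 27 (1999) 262–273.

[12] D. Ryabko, Discrimination between B-processes is impossible, J. Theor. Probab. 23 (2010) 565–575.

[13] H. Steinhaus, La courbe de Peano et les fonctions indépendantes, C. R. Acad. Sci. Paris 202 (1936) 1961–1963.

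[14] L. Wang, L.D. Brown, T.T. Cai, M. Levine, Effect of mean on variance function estimation in nonparametric regression, Ann. Stat. 36 (2008) 646–664.

[15] S. Yakowitz, L. Györfi, J. Kieffer, G. Morvai, Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences, J. Multivar. Anal. 71 (1999) 24–41.
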